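# NONSEQUENTIAL OPTIMIZATION AS LEAST SQUARES APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Let $X$ be a continuous centered Gaussian random function on a compact set $T$. We make an observation, fixed in advance, and then choose a point at which we hope that $X$ is large. Rich [8] showed that the best choice is a maximizer $\tau$ of the conditional expectation $Y$ of $X$. He also showed that the regret
$$R=E\,[\max X-X(\tau)]$$
tends to zero as the values of $X$ along a dense sequence are observed. We prove that for the stationary priors in common use, this problem is equivalent to a least squares problem, and we find its optimal rate.

Our priors are stationary, of isotropic or product type and of smoothness $\nu$ (Section 3). They include the Matérn priors and tensor products of one-dimensional Matérn priors of equal smoothness. Suppose that $\nu\ne2$ and put $\alpha=\min(\nu,2)$. When $T$ is the $d$-dimensional torus, we show that
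$$c\,E|X-Y|_\alpha^2\le R\le C\,E|X-Y|_\alpha^2, \tag{1.1}$$
where $|\cdot|_\alpha$ is the Sobolev seminorm of order $\alpha/2$. This holds for *every* nonsequential linear observation, exact or with Gaussian errors, and the constants depend only on the prior. It also holds, with $\alpha=2$, for every centered stationary Gaussian prior on the torus having $C^2$ paths and positive spectral weights.

When $T$ is the cube and $\nu\neq2$, we show that the least regret attainable with $n$ nonsequential function values has the exact order
$$n^{-\max(\nu,\,2\nu-2)/d}\quad\text{(isotropic type)},\qquad n^{-\max(\nu,\,2\nu-2)}\quad\text{(product type)}. \tag{1.2}$$
No $n$ linear functionals give a better order. For product priors the order is thus the same in every dimension, without logarithmic factors. The exact order at $\nu=2$ is left open.

The closest earlier result known to us is Ritter's order $n^{-1/2}$ for Wiener measure [9]. Wasilkowski [14] gave upper bounds for integrated Wiener measures, and Grünewälder et al. [5] treated Hölder covariances; see also [12]. The usual estimate $R\le 2E\max|X-Y|$, combined with uniform error bounds such as [13], gives $n^{-\nu/d}(\log n)^{1/2}$ for Matérn priors. By (1.2) the logarithm is unnecessary, and for $\nu>2$ the exponent is not the right one.

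**2. Ties for the maximum.** All Gaussian variables below are jointly Gaussian. We use standard facts on Gaussian measures in a separable Banach space [2]. In particular the norm has all moments, and every neighborhood of an element of the Cameron–Martin space has positive probability.

DEFINITION. An *observation* is a family of centered variables jointly Gaussian with $X$. We write $Y$ for the conditional expectation of $X$ given the observation, and $Z=X-Y$.

The functions $Y$ and $Z$ are independent and Gaussian. They are continuous, and are $C^2$ if $X$ is. We have $R=E\max X-E\max Y$, so enlarging the observation cannot increase $R$.

In the rest of this section $X$ is a Gaussian vector indexed by a finite set $D$, with arbitrary mean and nonsingular covariance $K$. We let $\theta$ be its maximizer. Sums without an indicated range are over unordered pairs $\{s,t\}\subset D$, and $\Delta f=f(s)-f(t)$.

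DEFINITION. Let $p_{st}$ be the density of $\Delta X$ at zero. We put
$$J_{st}(U)=p_{st}\,E\big(U\,1\{X(s)=\max X\}\mid \Delta X=0\big),\qquad a_{st}=J_{st}(1),\qquad \mathcal E(f)=\sum a_{st}|\Delta f|^2 .$$
The conditional law is the one given by Gaussian regression.

Such weights are familiar from Fernique's proof of the Gaussian comparison inequality [4]. We need the following formulas.

LEMMA. *Let $W$ be a centered Gaussian vector on $D$, let $G$ be a centered Gaussian variable, and let $f$ be nonrandom. Then*
$$EW(\theta)=\sum a_{st}\operatorname{Cov}(\Delta W,\Delta X), \tag{2.1}$$
$$E[(G^2-EG^2)f(\theta)]=\sum J_{st}(G)\,\Delta f\,\operatorname{Cov}(G,\Delta X). \tag{2.2}$$
*Let $U,V$ be Gaussian vectors, possibly nonrandom, and let $\theta_\lambda$, $J^\lambda$ refer to $X+\lambda V$. Wherever the covariance of $X+\lambda V$ is nonsingular,*
$$\frac d{d\lambda}E\max(X+\lambda V)=EV(\theta_\lambda),\qquad \frac d{d\lambda}EU(\theta_\lambda)=\sum J^\lambda_{st}(\Delta U\,\Delta V). \tag{2.3}$$

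PROOF. Write all variables as affine functions of a standard normal vector. The events $\{\theta=s\}$ are polyhedra, and triple ties have codimension two. The functional $J_{st}$ is Gaussian surface integration over the common facet of $\{\theta=s\}$ and $\{\theta=t\}$, divided by the standard deviation $\operatorname{sd}(\Delta X)$. Integrate $W(s)$, or $G\cdot Gf(s)$, by parts over $\{\theta=s\}$ and sum over $s$. This gives (2.1) and (2.2).

The first formula in (2.3) follows by dominated convergence. For the second, note that as $\lambda$ increases, the facet moves into $\{\theta_\lambda=t\}$ with normal velocity $\Delta V/\operatorname{sd}(\Delta X+\lambda\Delta V)$. The integrand jumps across it by $\Delta U$. ∎

THEOREM 2.1. *Let $X=Y+Z$ with $Y,Z$ independent and $Z$ centered. Put $g(\lambda)=E\max(Y+\lambda Z)$ and $R=g(1)-g(0)$. Then*
$$R\le g'(1)=E\,\mathcal E(Z).$$
*If $M>0$, $g'(1)\le M/2$ and $g''\le M$ on $[\frac12,1]$, then $R\ge g'(1)^2/(2M)$.*

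PROOF. The function $g$ is convex. By (2.3) and (2.1), $g'(\lambda)=\lambda\sum a^\lambda_{st}\operatorname{Var}\Delta Z\ge0$ for $\lambda>0$, where the weights refer to $Y+\lambda Z$. This proves the first assertion. For the second, integrate $g'(\lambda)\ge g'(1)-M(1-\lambda)$ over $[1-g'(1)/M,\,1]$. ∎

A related representation of regret as an integrated covariance appears in [1]. Our task is to estimate $g'$ and $g''$ uniformly over observations.

Put $\|f\|=(f^{\mathsf T}K^{-1}f)^{1/2}$, and suppose $\|f\|\le\beta$. After adjoining an independent normal variable, we can find a standard normal $\xi$ with $\operatorname{Cov}(\xi,X(t))=f(t)/\beta$. Taking $W=\beta\xi f$ in (2.1) gives
$$\mathcal E(f)\le\beta\max|f|. \tag{2.4}$$
Every Gaussian variable can be written as $G=G^\perp+\xi\operatorname{Cov}(\xi,G)$, with $G^\perp$ independent of $\xi$. To *vary $\xi$* will mean to change $\xi$ while holding all the $G^\perp$ fixed. If $\Delta f\ne0$, exactly one value $\xi_{st}$ makes $\Delta X=0$. With $\varphi$ the standard normal density, a change of variables gives
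$$J_{st}(U)=\frac{\beta}{|\Delta f|}\,E\Big[\varphi(\xi_{st})\,\big(U\,1\{X(s)=\max X\}\big)\big|_{\xi=\xi_{st}}\Big]. \tag{2.5}$$

DEFINITION. Nonnegative random weights $U(t)$ are *stable* if varying any standard normal $\xi$ by at most $1$ changes each of them by a factor of at most $3$.

Nonrandom weights are stable. So is $G^2+EG^2$ for centered Gaussian $G$, since $G$ changes by at most $\operatorname{sd}(G)$. Integrals of stable weights against positive measures are stable.

The next theorem bounds the weight of ties between two sets by the probability that the maximum lies in them. Varying one coordinate up to a threshold is an idea familiar from the isolation lemma [7].

THEOREM 2.2. *Let $0\le f\le1$ and $\|f\|\le\beta$, with $f=1$ on $S$ and $f=0$ on $S'$. Let $U$ be stable, with $\Lambda^{-1}U(t)\le U(s)\le\Lambda U(t)$ identically for $s\in S$, $t\in S'$, where $\Lambda\ge1$. Then, with an absolute constant $C$,*
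$$\sum_{s\in S,\ t\in S'}J_{st}\big(U(s)+U(t)\big)\le C\beta(1+\log\Lambda)\,E[U(\theta);\ \theta\in S\cup S'].$$

PROOF. Vary $\xi$. The best point $s$ of $S$ and the best point $t$ of $S'$ do not move, and only this pair can contribute to (2.5). Suppose it does, at $\xi_0=\xi_{st}$. Since $f$ is largest at $s$ and smallest at $t$, the point $s$ is a global maximizer for all $\xi>\xi_0$, and $t$ is one for all $\xi<\xi_0$. Let $u,u'$ be the values of $U(s),U(t)$ at $\xi_0$. The integral of $U(\theta)1\{\theta\in S\cup S'\}$ with respect to the law of $\xi$ is at least
$$\frac u3\int_{\xi_0}^{\xi_0+1}\varphi+\frac{u'}3\int_{\xi_0-1}^{\xi_0}\varphi .$$
By symmetry we may suppose $\xi_0\ge0$. The last expression is then at least
$$c\varphi(\xi_0)\big(u/(1+\xi_0)+u'e^{\xi_0/2}\big).$$
If $\xi_0\le2\log\Lambda$, this is at least $c\varphi(\xi_0)(u+u')/(1+2\log\Lambda)$. Otherwise $u'e^{\xi_0/2}\ge\Lambda u'\ge(u+u')/2$. Take expectations and use (2.5). ∎

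**3. Stationary priors.** From now on $T$ is the torus $\mathbb R^d/\mathbb Z^d$ or the cube $[0,1]^d$. The function $X$ is centered, with
$$EX(s)X(t)=\int e_\omega(s-t)\,\mu(d\omega),\qquad e_\omega(t)=e^{i\omega\cdot t}.$$
On the torus, $\mu$ has masses $\rho(\omega)>0$ at the points of $2\pi\mathbb Z^d$. For the cube, $\mu$ has a density $\rho>0$ on $\mathbb R^d$, and we regard $X$ as defined on all of $\mathbb R^d$. Covariance matrices at distinct points are nonsingular, and the maximizer $\theta$ on $T$ is almost surely unique ([6], Lemma 2.6). Positive constants $c,C$, and those implied by $\asymp$, depend only on the prior.

DEFINITION. The prior is of *isotropic type* and smoothness $\nu>0$ if
$$\rho(\omega)\asymp(1+|\omega|)^{-2\nu-d}.$$
It is of *product type* and smoothness $\nu$ if $\rho$ is even in each coordinate and
$$\rho(\omega)\asymp\prod_{l=1}^d(1+|\omega_l|)^{-2\nu-1}.$$
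We put $\kappa=d$ in the first case and $\kappa=1$ in the second, and $\alpha=\min(\nu,2)$.

For either type,
$$\mu\{|\omega|\ge r\}\le Cr^{-2\nu}. \tag{3.1}$$
Hence the paths are continuous, and are $C^2$ if $\nu>2$. The squared Cameron–Martin norm of $f$ is a constant times the sum, or integral, of $|\hat f|^2/\rho$. It bounds $\|f\|^2$ on every finite set.

By scaling, a smooth bump of height one and width $h\le1$ has norm at most $Ch^{-\nu}$ for the isotropic type. For the product type the same holds for a bump depending on a single coordinate. (In the case of the cube, multiply it by fixed cutoffs in the other coordinates, equal to one on $[0,1]$.)

Let $P_i$, $i\ge0$, be the set of pairs in $D$ with $2^{-i-1}<|s-t|_\infty\le2^{-i}$.

THEOREM 3.1. *Let $X$ be of either type and let $D\subset T$ be finite. Let $J,\mathcal E,\theta$ refer to any Gaussian vector on $D$, with any mean, whose covariance matrix is at least one quarter of that of $X$. Let $U$ be stable, with $U(s)\le\Lambda U(t)$ whenever $|s-t|_\infty\le2^{1-i}$, where $\Lambda\geq1$. Then*
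$$\sum_{P_i}J_{st}\big(U(s)+U(t)\big)\le C2^{i\nu}(1+\log\Lambda)\,EU(\theta). \tag{3.2}$$
*Moreover, for every real or complex Lipschitz function $f$ on $T$,*
$$\mathcal E(f)\le C(\max|f|)^{2-\alpha}(\operatorname{Lip}f)^\alpha. \tag{3.3}$$

PROOF. Partition $T$ into cubes of side $2^{-i-2}$. The points of a pair in $P_i$ lie in nonadjacent cubes $S,S'$, and each cube occurs in a bounded number of such pairs of cubes. One of the bumps just described equals $1$ on $S$ and $0$ on $S'$. Its norm is at most $C2^{i\nu}$, since the change of covariance at most doubles it. Summing Theorem 2.2 proves (3.2).

Taking $U=1$ gives $\sum_{P_i}a_{st}\le C2^{i\nu}$. Hence
$$\mathcal E(f)\le C\sum_i2^{i\nu}\min\big(\max|f|,\ 2^{-i}\operatorname{Lip}f\big)^2,$$
which proves (3.3) for $\nu<2$. For $\nu\ge2$, apply (2.4) to the coordinates $t_l$ on the cube, or to $\cos2\pi t_l$ and $\sin2\pi t_l$ on the torus. We obtain
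$$\sum a_{st}|s-t|^2\le C, \tag{3.4}$$
and (3.3) follows. ∎

On the torus, the proof of (3.4) uses only the positivity of $\rho$.

For smooth priors a lower bound on $R$ can be obtained directly. Put $\|x\|_*=\max|\nabla x|+\max|\nabla^2x|$. Let $\mathcal G$ be the event that
$$\|X\|_*\le M,\qquad X(\theta)-X(t)\ge|t-\theta|^2/M\quad\text{for all }t\in T,$$
and, in the case of the cube, that $\theta\in[\frac38,\frac58]^d$.

THEOREM 3.2. *Suppose that $T$ is the torus and $X$ has $C^2$ paths, or that $T$ is the cube and $X$ is of either type with $\nu>2$. Then $M$ can be fixed so that $P(\mathcal G)>0$. For every observation, the function $F(t)=E|\nabla Z(t)|^2$ satisfies*
$$E[F(\theta);\mathcal G]\le CR.$$

PROOF. For large $M$, the event $\mathcal G$ contains a $C^2$ neighborhood of $\sum_l\cos2\pi t_l$, or of $-\sum_l(t_l-\frac12)^2$. These functions lie in the Cameron–Martin space, so $P(\mathcal G)>0$.

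By Jensen's inequality $E\|Z\|_*^2\le E\|X\|_*^2$. Hence $\sqrt F$ is bounded and Lipschitz, uniformly over observations. Let $I$ be the event $\tau\in[\frac14,\frac34]^d$ for the cube, and the sure event for the torus. On $\mathcal G$,
$$F(\theta)\le2F(\tau)1_I+C|\tau-\theta|^2.$$
Also $E[|\tau-\theta|^2;\mathcal G]\le MR$. It remains to bound $E[F(\tau);I\cap\mathcal G]$.

On $I$ we have $\nabla Y(\tau)=0$. Moving from $\tau$ by the vector $\nabla X(\tau)/(4\|X\|_*)$ shows that
$$\max X-X(\tau)\ge|\nabla Z(\tau)|^2/(8\|X\|_*).$$
Given $Y$, the vector $\nabla Z(\tau)$ is centered Gaussian. By the Schwarz inequality, on $I$,
$$E(\max X-X(\tau)\mid Y)\ge\frac{E(|\nabla Z(\tau)|\mid Y)^2}{8E(\|X\|_*\mid Y)}\ge\frac{cF(\tau)}{1+\|Y\|_*}.$$
On the other hand, $\mathcal G$ implies $\|Z\|_*\ge\|Y\|_*-M$. Markov's inequality therefore gives $P(\mathcal G\mid Y)\le C/(1+\|Y\|_*)$. Thus $E[F(\tau);I\cap\mathcal G]\le CR$. ∎

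**4. Regret and least squares on the torus.** In this section $T$ is the torus, and
$$|f|_\alpha^2=\sum_\omega|\omega|^\alpha|\hat f(\omega)|^2 .$$
We take for $D$ the subgroup of mesh $1/N$, where $N$ is a power of two. As $N\to\infty$, the difference $E\max_DX-E\max_DY$ tends to $R$.

By stationarity, the maximizer on $D$ is uniformly distributed, and $a_{st}$ depends only on $s-t$. Therefore
$$\mathcal E(f)=\sum_\omega\mathcal E(e_\omega)\,|\hat f_N(\omega)|^2, \tag{4.1}$$
where $\hat f_N$ is the discrete Fourier transform and $-\pi N<\omega_l\le\pi N$. We first bound the coefficients in (4.1) from below.

LEMMA 4.1. *Let $X$ be of either type with $\nu<2$. For each $\omega\ne0$ and all sufficiently large $N$, we have $\mathcal E(e_\omega)\ge c|\omega|^\nu$.*

PROOF. For $v\in D$, the nonnegative variable $X(\theta)-X(\theta+v)$ is independent of $\theta$, by stationarity. By (2.1), (3.3) and (3.1), its mean is
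$$\int(1-\cos\omega\cdot v)\,\mathcal E(e_\omega)\,\mu(d\omega)\le C|v|^\nu. \tag{4.2}$$
Suppose that $0\le f\le1$, that $f=0$ on $S\subset D$ and $f=1$ on $S+v$, and that $\|f\|\le\beta=C_0|v|^{-\nu}$. We claim that
$$\sum_{s\in S,\ f(t)>0}a_{st}\ge c\beta P(\theta\in S), \tag{4.3}$$
where $c$ may depend on $C_0$.

Vary $\xi$. The best point $s$ of $\{f=0\}$ does not move. It is the global maximizer until $\xi$ reaches a threshold $\xi_0$, where it ties with a point at which $f>0$. By (2.5), the left side of (4.3) is at least $\beta E[\varphi(\xi_0);s\in S]$.

Up to a null set, $\{\theta\in S\}=\{s\in S,\ \xi<\xi_0\}$. On this event
$$\xi_0\le\xi+\beta\big(X(\theta)-X(\theta+v)\big).$$
Conditionally on it, $\xi$ is stochastically smaller than a standard normal variable, and the second term has bounded mean by (4.2). So for some constant $L_0$,
$$\tfrac12P(\theta\in S)\le P(s\in S,\ \xi<\xi_0\le L_0)\le CE[\varphi(\xi_0);s\in S].$$
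The last step holds because $\varphi(x)^{-1}\int_{-\infty}^x\varphi$ is bounded for $x\le L_0$. This proves (4.3).

For the isotropic type, choose $v\in D$ very close to $\omega/|\omega|^2$. Partition $T$ into cubes of diameter between $c|v|$ and $|v|/10$. For each cube $S$, take a bump equal to one on $S+v$ and supported within distance $|v|/10$ of that set. Every pair counted in (4.3) has $|t-s-v|\le|v|/5$, and hence $|\Delta e_\omega|\ge c$. Summing over the cubes proves the lemma.

For the product type, let $v$ have small dyadic length $h$ and point along the $l$th axis. Use slabs $S$ of width $h/8$, and bumps in $t_l$ supported within $h/8$ of $S+v$. Summing (4.3) shows that the pairs with $|s_l-t_l|\ge h/2$ have total weight at least $ch^{-\nu}$. By (3.2), the pairs with $|s-t|>Lh$ have total weight at most $C(Lh)^{-\nu}$. Fix $L$ so large that this is at most half of $ch^{-\nu}$, and choose $h$ with $\frac12<Lh|\omega|\le1$. Reflection symmetry cancels the mixed terms, so
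$$\mathcal E(e_\omega)\ge c\sum_{|s-t|\le Lh}a_{st}(\omega\cdot(s-t))^2=c\sum_l\omega_l^2\sum_{|s-t|\le Lh}a_{st}(s_l-t_l)^2\ge c|\omega|^2h^{2-\nu}.$$
This completes the proof. ∎

The next lemma is the main step. The function $Y+\lambda Z$ need not be stationary, and its maximizer depends on $Z$. We show that neither effect costs more than a constant factor.

LEMMA 4.2. *Let $X$ be of either type with $\nu<2$. Fix an observation with $Q=E|Z|_\nu^2>0$, and let $g$ be as in Theorem 2.1. For all sufficiently large $N$, we have $g'(1)\le CQ$, and $g''\le CQ$ on $[\frac12,1]$.*

PROOF. Let $Z_j$, $j\ge0$, be the part of the Fourier series of $Z$ with $2^j\le|\omega|<2^{j+1}$. It is an independent summand of the corresponding part of $X$. Hence $\operatorname{sd}Z_j(q)\le C2^{-j\nu}$ for every $q\in T$, by (3.1). With $|t|$ the distance from zero on the torus, put
$$\chi_j(t)=2^{jd}(1+2^j|t|)^{-d-1},\qquad U_j(t)=\int_T Z_j(q)^2\chi_j(t-q)\,dq,\qquad u_j=EU_j .$$
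Then $u_j\le C4^{-j\nu}$, and the weights $U_j+u_j$ are stable.

We have $Z_j=Z_j*k_j$, where $k_j$ is the periodization of $2^{jd}k(2^j\cdot)$ and $k$ is a Schwartz function whose transform is one on $\{|\omega|\le2\}$. Thus $|k_j|\le C\chi_j$ and $|\nabla k_j|\le C2^j\chi_j$. For a pair $s,t$ put $m_j=\min(1,2^j|s-t|)$. Then
$$|\Delta k_j(\cdot-q)|+|\Delta\chi_j(\cdot-q)|\le Cm_j\big(\chi_j(s-q)+\chi_j(t-q)\big), \tag{4.4}$$
$$\chi_j(s-q)\le(1+2^j|s-t|)^{d+1}\chi_j(t-q). \tag{4.5}$$
Define
$$\Gamma=\sum_jm_j\big(U_j(s)+U_j(t)\big)^{1/2},\qquad\gamma=\sum_jm_j\big(u_j(s)+u_j(t)\big)^{1/2},\qquad F=\sum_j2^{j\nu}u_j.$$
By (4.4), the Schwarz inequality and the bound $2^{j\nu}u_j^{1/2}\le C$,
$$|\Delta Z|\le C\Gamma,\qquad\operatorname{sd}(\Delta Z)\le C\gamma,\qquad|\Delta F|\le C\gamma. \tag{4.6}$$

For $\frac12\le\lambda\le1$, let $J,a,\theta_\lambda$ refer to $Y+\lambda Z$. Theorem 3.1 applies to this vector. Put
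$$A(\lambda)=EF(\theta_\lambda),\qquad B(\lambda)=\sum_j2^{j\nu}EU_j(\theta_\lambda).$$
Both are finite, since $D$ is finite. Fix $0<\varepsilon<\min(\nu,2-\nu)$. For a pair in $P_i$,
$$\Gamma^2\le C\sum_j2^{\varepsilon|i-j|}\min(1,4^{j-i})\big(U_j(s)+U_j(t)\big),$$
and similarly for $\gamma^2$. Apply (3.2) to $U_j+u_j$ and to $u_j$. By (4.5) we may take $\log\Lambda\le C(1+|i-j|)$. Since
$$\sum_i2^{\varepsilon|i-j|}\min(1,4^{j-i})\,2^{i\nu}(1+|i-j|)\le C2^{j\nu},$$
we obtain
$$\sum J_{st}(\Gamma^2)\le C(A+B),\qquad\sum a_{st}\gamma^2\le CA. \tag{4.7}$$

Next we compare $B$ with $A$. Use (2.2) with $G=Z_j(q)$ and $f=\chi_j(\cdot-q)$. Since $Y$ and $Z$ are independent,
$$|\operatorname{Cov}(G,\Delta Y+\lambda\Delta Z)|\le C2^{-j\nu}\gamma .$$
Integrate in $q$, using (4.4) and the Schwarz inequality. Then multiply by $2^{j\nu}$ and sum over $j$. By (4.7) the result is
$$|B-A|\le C\sum J_{st}(\Gamma)\,\gamma\le C(A+B)^{1/2}A^{1/2}.$$
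It follows that $B\le CA$.

Now (2.3), (4.6) and (4.7) give
$$g''(\lambda)=\sum J_{st}\big((\Delta Z)^2\big)\le CA(\lambda),\qquad|A'(\lambda)|=\Big|\sum J_{st}(\Delta F\,\Delta Z)\Big|\le CA(\lambda).$$
They also give $g'(1)\le CA(1)$. By Gronwall's inequality, $A(\lambda)\le CA(1)$ on $[\frac12,1]$.

Finally, $\theta_1$ is uniform on $D$, and $F$ is continuous. Thus, as $N\to\infty$,
$$A(1)\to\int_T F\le C\sum_j2^{j\nu}E\int_T Z_j^2\le CQ .$$
This proves the lemma. ∎

THEOREM 4.1. *Let $X$ be a centered stationary Gaussian function on the torus. Suppose that either*

(a) *$X$ is of isotropic or product type with $\nu<2$, and $\alpha=\nu$; or*

(b) *$X$ has $C^2$ paths and positive spectral weights, and $\alpha=2$.*

*Then there are constants $c,C>0$, depending only on the prior, such that every observation satisfies*
$$c\,E|X-Y|_\alpha^2\le R\le C\,E|X-Y|_\alpha^2 .$$

PROOF. Put $Q=E|Z|_\alpha^2$, which is finite. If $Q=0$, then $Z$ is constant in $t$ and $R=0$. Suppose $Q>0$.

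In case (a), we have $\hat Z_N(\omega)\to\hat Z(\omega)$ for each $\omega$. By (4.1), Lemma 4.1 and Fatou's lemma, $g'(1)=E\mathcal E(Z)\ge cQ$ for large $N$. By Lemma 4.2, Theorem 2.1 applies with $M=CQ$. The regret on $D$ therefore lies between $cQ$ and $CQ$. Let $N\to\infty$.

In case (b), (3.4) gives $\mathcal E(e_\omega)\le C|\omega|^2$. By (4.1), $\mathcal E(Z)$ is at most a constant times the mean square over $D$ of the difference quotients of $Z$ along the axes. Theorem 2.1 gives, in the limit, $R\le CE\int|\nabla Z|^2=CQ$. For the reverse inequality, note that the event $\mathcal G$ of Theorem 3.2 is translation invariant. Given $\mathcal G$, the maximizer on $T$ is thus uniform, and that theorem gives $P(\mathcal G)Q\le CR$. ∎

Questions about the best observation for optimization are now questions about least squares. We give two consequences.

THEOREM 4.2. (1) *Under the hypotheses of Theorem 4.1, let $\lambda_1\ge\lambda_2\ge\cdots$ be the numbers $|\omega|^\alpha\rho(\omega)$, $\omega\neq0$. The infimum of $R$ over observations of $n$ linear functionals is of order $\sum_{j>n}\lambda_j$.*

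(2) *Let $X$ be of isotropic type on the torus, with $\nu\ne2$. Suppose that $n$ values are observed with independent normal errors of variance $\sigma^2\le n$. The infimum of $R$ over designs is of order*
$$n^{-(2\nu-\alpha)/d}+(\sigma^2/n)^{(2\nu-\alpha)/(2\nu+d)},$$
*uniformly in $n$ and $\sigma$.*

PROOF. Part (1) follows from the optimality of principal components for $|\cdot|_\alpha$.

In (2), the first term of the lower bound follows from (1). Revealing all the other real Fourier coefficients shows that $E|\hat Z(\omega)|^2\ge c\min(\rho(\omega),\sigma^2/n)$. Multiplying by $|\omega|^\alpha$ and summing gives the second term.

For the upper bound, use a regular grid with $\lfloor n^{1/d}\rfloor^d$ points. Estimate each Fourier coefficient either by zero or by the corresponding discrete coefficient of the data. This gives
$$E|\hat Z(\omega)|^2\le C\min\big(\rho(\omega),\ \sigma^2/n+n^{-(2\nu+d)/d}\big),$$
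and we sum as before. ∎

**5. Optimal rates on the cube.** We now take $T=[0,1]^d$. The maximum may lie on the boundary, and we do not assert (1.1). The optimal order can nevertheless be found. The designs for the product type are sparse grids of the kind developed for energy norms [3].

THEOREM 5.1. *Let $X$ be of either type, with any $\nu>0$. For every $n\ge1$ there are $n$ points whose values give*
$$R\le Cn^{-(2\nu-\alpha)/\kappa}.$$

PROOF. Let $LX$ be any linear approximation built from the observed values. Since $\Delta Y$ is the best predictor of $\Delta X$, Theorem 2.1 bounds the regret on a finite set $D$ by $E\mathcal E(X-LX)$. We bound this uniformly in $D$, and then let $D$ increase to a dense set. Note that $(E\mathcal E(\cdot))^{1/2}$ is a seminorm.

Fix an integer $m>\nu$. Let $L_j$ be continuous piecewise polynomial interpolation of degree $m$ on $[0,1]$, with mesh $2^{-j}$ and equally spaced nodes. Put $L_{-1}=0$. A continuous piecewise polynomial of this degree and mesh has Lipschitz constant at most $C2^j$ times its maximum modulus.

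For the isotropic type let $M_j=L_j^{\otimes d}-L_{j-1}^{\otimes d}$. For $j\ge1$ we have $|M_je_\omega|\le C\min(1,2^{-j}|\omega|)^m$. By (3.3) and (3.1),
$$E\mathcal E(M_jX)=\int\mathcal E(M_je_\omega)\,\mu(d\omega)\le C2^{-(2\nu-\alpha)j}.$$
Take $L=L_\ell^{\otimes d}$, which uses at most $C2^{\ell d}$ values, and sum the square roots over $j>\ell$.

For the product type let $M_{\mathbf j}=\bigotimes_l(L_{j_l}-L_{j_l-1})$. Put $p=\max_lj_l$ and $q=\sum_lj_l-p$. The same estimate, applied in each coordinate, gives
$$\big(E\mathcal E(M_{\mathbf j}X)\big)^{1/2}\le C2^{-(\nu-\alpha/2)p-\nu q}.$$
The series $\sum_{\mathbf j}M_{\mathbf j}X(t)$ converges absolutely in mean square to $X(t)$. Choose $1<\delta<\nu/(\nu-\alpha/2)$, and let $L$ be the sum of the $M_{\mathbf j}$ with $p+\delta q\le\ell$. At most $C(1+q)^d$ indices have given values of $p$ and $q$. So $L$ uses at most
$$C\sum_q(1+q)^d\,2^{\ell-(\delta-1)q}\le C2^\ell$$
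values. The omitted terms have total seminorm at most
$$C\sum_q(1+q)^d\,2^{-(\nu-\alpha/2)(\ell-\delta q)-\nu q}\le C2^{-(\nu-\alpha/2)\ell}.$$
In both cases take $\ell$ as large as $n$ permits. Small $n$ are absorbed in the constant. ∎

THEOREM 5.2. *Let $X$ be of either type with $\nu\ne2$. Every observation consisting of $n\ge1$ variables has*
$$R\ge cn^{-(2\nu-\alpha)/\kappa}.$$

PROOF. Put $T_1=[\frac14,\frac34]^d$. We first note that the law of $\theta$ has a bounded density on $T_1$; compare [11]. Consider the points of $\mathbb R^d$ at which $X$ is strictly larger than at every other point within distance $\frac14$. They form a stationary $\frac14$-separated set, which therefore has finite intensity. If $\theta\in T_1$, then $\theta$ belongs to this set, and the assertion follows.

Let $h=\varepsilon n^{-1/\kappa}$, where $\varepsilon\le\frac14$ will be fixed below. Write $X=X_0+X_1$, where $X_1$ is the spectral part with $1/h\le|\omega_1|\le2/h$. We add all of $X_0$ to the observation, which can only decrease $R$. With $v=(h,0,\dots,0)$, put
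$$W(t)=\begin{cases}2X(t)-X(t+v)-X(t-v),&\nu<2,\\ h\,\partial_1X(t),&\nu>2.\end{cases}$$
Let $W_1$ be formed in the same way from $X_1$. The corresponding Fourier multiplier $w$ satisfies $|w|\asymp1$ on the band. Hence $b=\operatorname{sd}W_1(t)\asymp h^\nu$.

The observation is equivalent to $X_0$ together with at most $n$ orthonormal variables $\xi_r$ independent of $X_0$. The conditional variance of $W(t)$ is $b^2-y(t)^2$, where
$$y(t)=\Big(\sum_r\operatorname{Cov}(\xi_r,W_1(t))^2\Big)^{1/2} .$$
Each covariance is the Fourier transform of a function $\phi_rw\rho$ supported on the band, with $\int|\phi_r|^2\rho\le1$. On the band $\rho\le Ch^{2\nu+\kappa}$. Plancherel's theorem and the density bound give
$$E[y(\theta)^2;\theta\in T_1]\le C\int y^2\le Cnh^{2\nu+\kappa}\le C\varepsilon^\kappa b^2, \tag{5.1}$$
with $C$ independent of $\varepsilon$.

Suppose $\nu>2$. The function $F$ of Theorem 3.2 satisfies $h^2F\ge b^2-y^2$. Hence $Ch^2R\ge b^2(P(\mathcal G)-C\varepsilon^\kappa)$. For a small fixed $\varepsilon$ this gives $R\ge ch^{2\nu-2}$, as required.

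Suppose now $\nu<2$. We must prove $R\ge cb$. We shall show that, with probability bounded below, $W(\tau)$ has conditional standard deviation at least $cb$ and conditional mean at most $Cb$.

Fix a smooth $\eta$ supported in $T_1$, with $0\le\eta\le1$ and $\eta=1$ on $[\frac38,\frac58]^d$. Then $p=E\eta(\theta)>0$, since $X$ is uniformly close to $-\sum_l(t_l-\frac12)^2$ with positive probability. Put $f=\eta\,(b-y)$. By (5.1) we can fix $\varepsilon$ so that $Ef(\theta)\ge pb/2$.

We have $|\Delta f|\le b|\Delta\eta|+\operatorname{sd}(\Delta W_1)$. For any vector allowed in Theorem 3.1, it follows that
$$\mathcal E(f)\le Cb^2+C\int_{|\omega|\ge1/h}|\omega|^\nu\mu(d\omega)\le Cb .$$
By (2.3), the second derivative of $E\max_D(X-\lambda f)$ is therefore at most $Cb$. As $D$ increases to a dense set, the maximizers of $X$ on $D$ converge to $\theta$. Consequently
$$EX(\tau)-\lambda Ef(\tau)\le E\max(X-\lambda f)\le E\max X-\lambda Ef(\theta)+C\lambda^2b .$$
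For $\lambda>0$ this gives $Ef(\tau)\ge pb/2-C\lambda b-R/\lambda$. Fix $\lambda$ with $C\lambda\le p/8$. If $R>\lambda pb/8$ we are done. Otherwise $R\le Cb$ and $Ef(\tau)\ge pb/4$. Since $0\le f\le b$, the event
$$\mathcal H=\{f(\tau)\ge pb/8\}$$
then has probability at least $p/8$. On $\mathcal H$ we have $\eta(\tau)\ge p/8$, and the conditional standard deviation of $W(\tau)$ is at least $b-y(\tau)\ge pb/8$.

To bound the conditional mean, let $\tilde X$ be a copy of $X$ independent of everything else. Put $X'=(X+\tilde X)/2$ and $X''=(X-\tilde X)/2$. Form $W'$ from $X'$ as $W$ was formed from $X$, and let $V=\eta W'$. For $0\le u\le1$, the function $X+uV$ has $X''$ as an independent summand. Thus Theorem 3.1 applies to it. Put
$$r_{st}=\int2(1-\cos h\omega_1)\,|\Delta e_\omega|^2\,\mu(d\omega).$$
Stationarity and the bound $\operatorname{Var}W(t)\le Cb^2$, which follows from (3.1), give
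$$\operatorname{Cov}(\Delta V,\Delta X)=\tfrac14(\eta(s)+\eta(t))\,r_{st},\qquad\operatorname{Var}\Delta V\le C\big(r_{st}+b^2|\Delta\eta|^2\big).$$
By (2.3), (2.1) and (3.3),
$$\frac d{du}E\max_D(X+uV)\le Cb^2+C\int\min(1,h^2|\omega|^2)\,|\omega|^\nu\mu(d\omega)\le Cb .$$
Integrating in $u$ and passing to the limit in $D$, we get
$$\tfrac12E[\eta(\tau)W(\tau)]=EV(\tau)\le E\max(X+V)-E\max X+R\le Cb .$$

The conditional mean of $W(\tau)$ is $2Y(\tau)-Y(\tau+v)-Y(\tau-v)$. It is nonnegative whenever $\eta(\tau)>0$, because $\tau$ maximizes $Y$. By Markov's inequality it is at most $Cb$ on a part of $\mathcal H$ that is determined by the observation and has probability at least $p/16$. There $W(\tau)$ is conditionally normal, with mean at most $Cb$ and standard deviation at least $cb$. Its negative part therefore has conditional mean at least $cb$. Finally, for $\tau\in T_1$,
$$\max X-X(\tau)\ge\tfrac12\max\big(0,-W(\tau)\big).$$
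Hence $R\ge cb$, which completes the proof. ∎

Since $2\nu-\alpha=\max(\nu,2\nu-2)$, Theorems 5.1 and 5.2 prove (1.2). At $\nu=2$, Theorem 5.1 still gives the upper bound $Cn^{-2/\kappa}$. We expect the true order there to be smaller by a factor $(\log n)^{1/2}$, but we have not proved this.
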